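# MMI, maximum likelihood and γ-MMI training in a large-vocabulary model of word recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernoulli HMMs and log-linear HMMs define the same classifiers, so they differ only in how they are trained. On handwritten words, maximum mutual information (MMI) training was found to improve little on maximum likelihood estimation (MLE). The γ-MMI criterion, which raises each word score to a small power γ, improved much more, and the reason was left open.

In this work, both effects are proved for a family of large-vocabulary tasks, assuming unlimited data and global optimization. Each of $V$ words changes the law of a fixed number of linear features of white noise. The noise is Gaussian, or binary with sufficiently many pixels per feature. For mutually orthogonal features, we determine the limiting optimum of every γ-MMI criterion over models with a growing number $2^{o(V)}$ of hidden paths per word. In this range MMI returns the MLE classifier, and the exponential threshold is sharp. A small γ achieves a strictly lower log-loss with a bounded number of components, whenever the maximum likelihood mixture is inexact and non-degenerate. For each $0<\gamma<1$, we give tasks on which two components trained by γ-MMI attain the limiting Bayes error for two-word test lexicons, while $2^{o(V)}$ components trained by MMI do not. Weakly overlapping features are also covered.

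**Keywords:** MMI, γ-MMI, Bernoulli HMM, log-linear HMM, mixture models, localization

## 1. Introduction

A word classifier based on hidden Markov models (HMMs) assigns to each word $S$ a score $Z_S(O)$, obtained by summing over the hidden paths that may have produced the image $O$. It then decides

$$S^\star(O)=\arg\max_S Z_S(O). \tag{1}$$

The score is a joint probability in a generative model, and it is unnormalized in a log-linear one. Both choices yield the same classifiers. This was shown by Heigold et al. (2011) for Gaussian emissions and by Giménez et al. (2014) for Bernoulli HMMs (BHMMs). Any gain of the discriminative approach must therefore come from training.

Giménez et al. (2014) measured this gain on a lexicon of 1612 handwritten words. The error was 21.2% with MLE and about 19.5% with MMI. It fell to about 15% when all scores were raised to the power $\gamma=10^{-3}$ during training, although this operation has no effect on (1). They regarded the cause as unclear and suggested machine precision. Likelihood scaling is also among the ingredients that made MMI useful in large-vocabulary speech recognition (Woodland and Povey, 2002).

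The classical comparisons of MLE and MMI concern statistical efficiency and robustness to a wrong model, for a fixed set of classes (Nádas, 1983; Nádas et al., 1988; Ng and Jordan, 2002). The exponent has been related to margin losses (Heigold et al., 2008), and separate temperatures for labels and hidden variables appear in Ping et al. (2014). Closest to our subject are the results of Owen (2007) and Gutmann and Hyvärinen (2012). They show that fitting a fixed family of scores against an abundant background class behaves like density estimation.

These results leave out a resource of hidden-variable classifiers. A factor shared by all the scores cancels in the posterior. The effective score of a word is thus a *ratio* of mixtures, and such ratios approximate any positive continuous function. To know what MMI can achieve, one must bound the benefit of every shared factor, with arbitrary weights and on average over the data. Exponential lower bounds for representing a joint distribution by a mixture (Montúfar and Morton, 2015) do not provide this.

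We obtain such a bound for tasks in which each word perturbs a few features of white noise. A number $\eta$ measures the overlap between the features of different words, and $\eta=1/V$ if they are orthogonal. All results concern population criteria, and those for binary images require a sufficiently high resolution. Our contributions are these:

1. We determine the limiting optimum of γ-MMI, for every γ, over models with $N$ hidden paths per word, when $N\to\infty$ and $\eta\log(VN)\to0$. For orthogonal features, this range of $\log N$ is sharp (Theorem 1).
2. We prove that, in this range, MMI and MLE return asymptotically the same posterior, even if the mixture model is wrong (Theorem 2).
3. We prove that every sufficiently small γ, with a bounded number of components, improves on the log-loss of all these MMI models. This requires only that the maximum likelihood mixture be inexact and non-degenerate (Theorem 3).
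4. For each $0<\gamma<1$, we give tasks on which the gap appears in the recognition error (Theorem 4).

Sec. 2 reviews the models and Sec. 3 defines the tasks. The equivalence of MMI and MLE is proved in Sec. 4. The exponent is studied in Sec. 5 and recognition errors in Sec. 6. Sec. 7 discusses the scope of the results.

## 2. Log-linear HMM

Fix the size of the images. A log-linear HMM (LLHMM) has scores

$$Z_S(O)=\sum_{h}\exp\big(\lambda'\mathbf f(O,S,h)\big), \tag{2}$$

where the path $h$ collects the segmentation, the states and the mixture components. For fixed $S$ and $h$, the exponent is an affine function of $O$. We call a function $\sum_{j=1}^N e^{a_j(O)}$, with affine $a_j$, an *exponential sum* of $N$ terms. A *model of size $N$* consists of one exponential sum of at most $N$ terms for each word.

An LLHMM with $M$ states per word and $K$ components per state has size at most $(MK)^T$ on images of $T$ columns, whatever its topology and tying. Conversely, every model of size $N$ is an LLHMM with a single column and one state of $N$ components per word. The same form covers Gaussian emissions with a pooled covariance, since the quadratic term is common to all words. Our lower bound on the loss applies to all these architectures. When we speak of training, the optimization is over all models of the given size.

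The γ-MMI criterion is the expected logarithm, at the true word, of

$$p_\gamma(S\mid O)=\frac{Z_S(O)^\gamma}{\sum_R Z_R(O)^\gamma}. \tag{3}$$

Ordinary MMI is the case $\gamma=1$. We omit the usual factor $1/\gamma$, so that the criteria for different γ are log-likelihoods on the same scale.

## 3. Large-Vocabulary Tasks

### 3.1. Data

Let $G_d$ be the standard Gaussian measure on $\mathbb R^d$. Fix $d$ and a *shape*, that is, a continuous function $r:\mathbb R^d\to(0,\infty)$ with $\int r\,dG_d=1$ and $r(y)\le Be^{B|y|}$ for some $B$.

There are $V\ge2$ equiprobable words. Word $S$ has a $d\times D$ matrix $U_S$ with orthonormal rows. The *overlap* $\eta$ is the largest eigenvalue of

$$\Pi=\frac1V\sum_S U_S'U_S. \tag{4}$$

Always $\eta\ge1/V$, with equality for mutually orthogonal row spaces. Row spaces that are spread evenly give $\eta=d/D$, so $V$ may also be much larger than $D$.

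We consider two backgrounds $Q$, each with a feature vector $x\in\mathbb R^D$.

- In a *Gaussian task*, $O=x$ and $Q=G_D$.
- In a *binary task* of resolution $b$, the law $Q$ is uniform on $\{0,1\}^{Db}$. The pixels form $D$ zones of $b$ pixels, and $x_i=b^{-1/2}\sum_{j\in\text{zone }i}(2o_j-1)$.

The images of word $S$ have density

$$r_S(O)=r(U_Sx)/z_S \tag{5}$$

with respect to $Q$. The normalizer $z_S$ equals 1 in the Gaussian case. A bar denotes the average over words, as in $\bar r=V^{-1}\sum_Sr_S$.

**Convention.** A statement about binary tasks is asserted for all sufficiently large $b$. The threshold may depend on every other quantity in the statement, including $N$, but not on the parameters of the models. In a sequence of binary tasks, $b$ is required to grow sufficiently fast.

As $b\to\infty$, the mean of any fixed continuous function of $x$ with at most exponential growth tends to its Gaussian value. This follows from the central limit theorem and the bound $E_Qe^{t'x}\le e^{|t|^2/2}$. Estimates for fixed functions of $x$ therefore pass to binary tasks. Uniformity over models needs a separate argument, given in Appendix A.

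### 3.2. Training Loss

Put

$$\varphi(a,u)=a\log\frac au-a+u\ge0,\qquad \varphi_A=\min(\varphi,A),$$

with $\varphi(a,0)=\infty$. For positive functions $s=(s_S)$, define

$$\mathcal L(s)=\frac1V\sum_SE_Q\,\varphi(r_S,s_S). \tag{6}$$

Both kinds of training minimize (6), under different normalizations.

If the $s_S$ are exponential sums with $E_Qs_S=1$, then $s_SQ$ is a Bernoulli mixture, or a mixture of Gaussians with identity covariance. In this case $\mathcal L(s)$ is the average Kullback–Leibler divergence from the data, and minimizing it is MLE.

If instead we take $u^\gamma_S(O)=Vp_\gamma(S\mid O)$, then $\overline{u^\gamma}=1$ and

$$\mathcal L(u^\gamma)=E\log r_S(O)-\log V-E\log p_\gamma(S\mid O), \tag{7}$$

where $E$ refers to the data. Minimizing (7) is γ-MMI training.

### 3.3. The Problem for a Single Word

For positive $v$ on $\mathbb R^d$, let $\ell(v)=\int\varphi(r,v)\,dG_d$, and define

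$$\Gamma_\gamma=\inf\{\ell(L^\gamma):L\text{ is an exponential sum on }\mathbb R^d\}. \tag{8}$$

Let $\mathcal M$ be the set of everywhere finite Laplace transforms $L(y)=\int e^{\theta'y}\,m(d\theta)$ of nonzero positive measures. After normalization, $LG_d$ is a possibly infinite mixture of Gaussians. Its *prototypes* are the points in the support of $m$.

**Lemma 1.**

(a) If $L\in\mathcal M$ and $\ell(L^\gamma)<\infty$, there are exponential sums $L_n\to L$ pointwise with $\ell(L_n^\gamma)\to\ell(L^\gamma)$. In particular, $\ell(L^\gamma)\ge\Gamma_\gamma$.

(b) Let $L_n$ be exponential sums, and let $e_n,W_n\to0$ uniformly on every ball. Suppose that

$$\beta=\liminf_n\int\varphi_n\big(r,L_n^\gamma e^{-e_n}\big)\,e^{-W_n}\,dG_d<\infty.$$

Then some $L\in\mathcal M$ satisfies $\ell(L^\gamma)\le\beta$. Hence $\beta\ge\Gamma_\gamma$.

*Proof.* By convexity in the second argument,

$$\varphi(a,u)\le\varphi(a,u_1)+\varphi(a,u_2)\qquad(u_1\le u\le u_2). \tag{9}$$

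For (a), restrict $m$ to growing balls. The resulting transforms increase to $L$. Each has a logarithm bounded in absolute value by $C(1+|y|)$, and thus has finite loss. The losses converge by (9) and dominated convergence. A compactly supported measure can be discretized with the same kind of bound holding uniformly. A diagonal choice gives (a).

For (b), pass to a subsequence realizing $\beta$. Suppose that $L_n(y_n)\to\infty$ along a further subsequence, with $y_n$ bounded. By convexity, $L_n\ge L_n(y_n)$ on half of the unit ball around $y_n$. The integrand tends uniformly to infinity there, which is impossible. So the $L_n$ are uniformly bounded on every ball.

Their measures $m_n$ then satisfy $\sup_n\int e^{t|\theta|}dm_n<\infty$ for every $t$. Along a subsequence, $m_n$ converges weakly and $L_n$ converges pointwise to some $L\in\mathcal M\cup\{0\}$. Fatou's lemma gives $\ell(L^\gamma)\le\beta$, and this also excludes $L=0$. ∎

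Taking $e_n=W_n=0$ shows that (8) is attained in $\mathcal M$. Consequently,

$$\Gamma_\gamma=0\iff r^{1/\gamma}\in\mathcal M. \tag{10}$$

For $\gamma=1$ the minimizer $L^\star$ is unique, since $\mathcal M$ is convex and $\varphi(a,\cdot)$ is strictly convex. If $\int L\,dG_d=1$, then $\ell(tL)=\ell(L)+t-1-\log t$, so $\int L^\star dG_d=1$. Thus $L^\star G_d$ is the nonparametric maximum likelihood mixture (Lindsay, 1983) for the law $rG_d$.

## 4. Equivalence Between MMI and MLE

The main result identifies the best loss available to each criterion.

**Theorem 1.** Fix a shape $r$, an exponent $\gamma>0$ and $\varepsilon>0$. There is a constant $A=A(r,\gamma,\varepsilon)$ such that the following hold for every task of Sec. 3.1 with this shape.

(a) Every model of size $N$ satisfies
$$\mathcal L(u^\gamma)\ge\Gamma_\gamma-\varepsilon-A\eta\log(VN).$$

(b) Some model of size at most $A$ satisfies $\mathcal L(u^\gamma)\le\Gamma_\gamma+\varepsilon+A\eta$.

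(c) Some model of size at most $A^V$ satisfies $\mathcal L(u^\gamma)\le\varepsilon+A\eta$.

Consider orthogonal features, large $V$ and $\Gamma_\gamma>0$. By (a) and (c), the size needed to reach any fixed loss between 0 and $\Gamma_\gamma$ is $2^{\Theta(V)}$.

Call a sequence of tasks and sizes *subcritical* if the shape is fixed, $N\to\infty$ and $\eta\log(VN)\to0$. Along such a sequence the optimal γ-MMI loss tends to $\Gamma_\gamma$. We say that models are *trained* by a criterion if their loss is within $o(1)$ of its infimum over models of their size.

**Theorem 2.** Along a subcritical sequence, let models of size $N$ be trained either by MMI or by MLE. In both cases,

$$Vp_1(S\mid O)-L^\star(U_Sx)\to0\quad\text{in probability}. \tag{11}$$

This holds when $S$ is the true word, and also when $S$ is a uniform word independent of the image.

We first prove the direct parts (b) and (c), then the converse (a), and finally Theorem 2.

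### 4.1. From Generative to Discriminative Scores

In a Gaussian task, every $g\in L^2(G_d)$ with mean 1 satisfies

$$E_Q\Big(\frac1V\sum_Sg(U_Sx)-1\Big)^2\le\eta\operatorname{Var}(g). \tag{12}$$

To see this, let $E_S$ denote conditional expectation given $U_Sx$. On the Hermite polynomials of degree $k\ge1$, it acts as $(U_S'U_S)^{\otimes k}\preceq U_S'U_S\otimes I^{\otimes(k-1)}$. Therefore $V^{-1}\sum_S\|E_Sf\|^2\le\eta\|f\|^2$ for centered $f$. By Cauchy–Schwarz, the inner product of such an $f$ with the function squared in (12) is at most $\|f\|\sqrt{\eta\operatorname{Var}(g)}$. This proves (12).

Now let $s$ be any family of positive scores with finite loss. A direct computation gives

$$\mathcal L(s/\bar s)-\mathcal L(s)=E_Q\big[\varphi(\bar r,1)-\varphi(\bar r,\bar s)\big].$$

Since $\varphi(a,1)\le(a-1)^2$, (12) yields

$$\mathcal L(s/\bar s)\le\mathcal L(s)+\eta\int r^2dG_d. \tag{13}$$

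This also holds for binary tasks of large resolution, because $\operatorname{Var}(r)<\int r^2dG_d$.

For (b), choose an exponential sum $L$ with $\ell(L^\gamma)<\Gamma_\gamma+\varepsilon$. Put $Z_S=L(U_Sx)$ and apply (13) to $s_S=Z_S^\gamma$.

For (c), clip $r$ to an interval $[1/n,n]$. By dominated convergence, the resulting $\tilde r$ has $\ell(\tilde r)<\varepsilon$ for large $n$. For points $y_1,\dots,y_J$ and $t>0$, put

$$F(y)=\sum_je^{t(y_j'y-|y_j|^2/2)},\qquad L(y)=\sum_j\tilde r(y_j)^{1/\gamma}e^{t(y_j'y-|y_j|^2/2)}.$$

The function $(L/F)^\gamma$ takes values in $[1/n,n]$. It converges pointwise to $\tilde r$ as the points become dense and $t$ grows fast enough. We can thus arrange that $\ell((L/F)^\gamma)<\varepsilon$. The model

$$Z_S=L(U_Sx)\prod_{R\ne S}F(U_Rx)$$

has size at most $J^V$, and it has the same posterior as the scores $(L/F)(U_Sx)$. Apply (13) again.

### 4.2. From Discriminative to Generative Scores

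We must show that a shared factor of moderate size is of no use. The background will be split into pieces determined by the hidden paths. For a typical word, a typical piece is almost Gaussian in the features of that word. This will force the denominator of (3) to be almost log-affine along suitable $d$-dimensional slices, where it can be absorbed into the numerator.

We use three published facts.

- Log-concave probability measures are closed under weak limits, and each has a log-concave density on the affine hull of its support (Borell, 1974).
- If log-concave densities converge in distribution to a density, they converge to it almost everywhere (Cule and Samworth, 2010, Proposition 2).
- If $\rho=e^{-W}G_k$ is a probability measure and $W:\mathbb R^k\to\mathbb R\cup\{\infty\}$ is convex, then $\rho$ is the image of $G_k$ under a 1-Lipschitz gradient $T$ of a convex function (Caffarelli, 2000; Fathi et al., 2020).

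In the last case, let $\mu$ and $\Sigma$ be the mean and covariance of $\rho$. The Jacobian satisfies $0\preceq\nabla T\preceq I$. The Gaussian Poincaré inequality gives $\Sigma\preceq E(\nabla T)^2\preceq E\nabla T$, and integration by parts gives $E\,z'T(z)=E\operatorname{tr}\nabla T$ for $z\sim G_k$. Hence

$$\Sigma\preceq I,\qquad E|T(z)-z|^2\le|\mu|^2+k-\operatorname{tr}\Sigma. \tag{14}$$

The slices come from the localization method of Lovász and Simonovits (1993), in the version with several constraints of Fradelizi and Guédon (2006). We include a proof of the form that we need.

**Lemma 2.** Let $K\subset\mathbb R^D$ be a closed ball. Let $g:K\to\mathbb R$ and $h:K\to\mathbb R^d$ be continuous, with $\int_Kg\,dx<0$ and $\int_Kh\,dx=0$. There is a log-concave probability measure $\nu$ on $K$, supported on an affine subspace of dimension at most $d$, with $\int g\,d\nu<0$ and $\int h\,d\nu=0$.

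*Proof.* The log-concave probability measures on $K$ with $\int h\,d\nu=0$ form a nonempty weakly compact set. Among those that minimize $\int g\,d\nu$, choose one whose covariance has the smallest trace.

Suppose that its support has dimension at least $d+1$. Let $z$ be its barycenter, and let $e$ range over the unit sphere of a $(d+1)$-dimensional space parallel to the support. The map

$$e\mapsto\int_{e'(x-z)>0}h\,d\nu$$

is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $e$. The two normalized halves of $\nu$ are then log-concave and satisfy the constraint, so both are minimizers. Their barycenters differ, so one of them has a covariance of smaller trace. This is a contradiction. ∎

Let $U$ be a $d\times D$ matrix with orthonormal rows. For a measure $\rho$ with mean $\mu$ and covariance $\Sigma$, define its *defect*

$$\Delta_U(\rho)=|U\mu|^2+d-\operatorname{tr}(U\Sigma U'). \tag{15}$$

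A small defect is known to force an approximately Gaussian factor in transport distance (De Philippis and Figalli, 2017; Courtade and Fathi, 2020). That is not enough here, since the scores have unbounded weights. The next lemma supplies the required statement.

**Lemma 3.** For each $\varepsilon>0$ there is $A=A(r,\gamma,\varepsilon)$ with the following property. Let $\psi$ and $\chi$ be finite convex functions on $\mathbb R^D$, let $\rho\propto e^{-\psi-\chi}G_D$ be a probability measure, and let $Z$ be any exponential sum. Then, for every $D$ and $U$,

$$\int\varphi_A\big(r(Ux),Z(x)^\gamma e^{-\psi(x)}\big)\,d\rho+A\,\Delta_U(\rho)\ge\Gamma_\gamma-\varepsilon. \tag{16}$$

*Proof.* Suppose that, for each positive integer $n$, some instance violates (16) with $A=n$.

*Reduction to a slice.* The violation persists when $\rho$ is conditioned on a sufficiently large ball $K$. Let $y_0$ be the mean of $Ux$ after conditioning, and put $w=e^{-|x|^2/2-\psi-\chi}$. Apply Lemma 2 to $h=(Ux-y_0)w$ and

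$$g=\Big[\varphi_n\big(r(Ux),Z^\gamma e^{-\psi}\big)+n\big(|y_0|^2+d-|Ux-y_0|^2\big)-\Gamma_\gamma+\varepsilon\Big]w.$$

We obtain a probability measure $\rho_n\propto w\nu$ on an affine subspace $H_n$ of dimension at most $d$. We take $H_n$ to be the affine hull of its support. Under $\rho_n$ the mean of $Ux$ is still $y_0$, so $\rho_n$ also violates (16).

By (14), applied within $H_n$, the covariance of $\rho_n$ is at most $I$. Both terms of (16) are therefore nonnegative, and $\Delta_U(\rho_n)<\Gamma_\gamma/n$. For large $n$ the defect is below 1. The covariance of $Ux$ then has rank $d$, and $U$ maps $H_n$ bijectively onto $\mathbb R^d$. Let $x_n(y)$ be the inverse affine map.

*The slice is almost Gaussian.* We have $|x_n(y)|^2=|y|^2+|x_n(y)-U'y|^2$, and the last term is convex in $y$. In the coordinate $y$, therefore,

$$\rho_n=e^{-W_n}G_d,\qquad W_n=\psi_n+\chi_n,$$

where $\psi_n(y)=\psi(x_n(y))$, and $\chi_n$ is convex with values in $\mathbb R\cup\{\infty\}$. By (14), $\rho_n$ converges weakly to $G_d$. Hence $W_n\to0$ almost everywhere. Since the $W_n$ are convex, the convergence is uniform on every ball.

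*The denominator is almost log-affine.* Let $a_n$ and $b_n$ be affine functions supporting $\psi_n$ and $\chi_n$ at the origin. Suppose that $|W_n|\le\kappa$ on a centered ball. On this ball,

$$(a_n+b_n)(y)=2W_n(0)-(a_n+b_n)(-y)\ge-3\kappa.$$

It follows that $e_n=\psi_n-a_n$ satisfies

$$0\le e_n\le W_n-a_n-b_n\le4\kappa.$$

So $e_n\to0$ uniformly on every ball.

Finally, $L_n(y)=Z(x_n(y))e^{-a_n(y)/\gamma}$ is an exponential sum, and $Z^\gamma e^{-\psi}=L_n^\gamma e^{-e_n}$ on $H_n$. The violation of (16) gives

$$\int\varphi_n\big(r,L_n^\gamma e^{-e_n}\big)e^{-W_n}dG_d<\Gamma_\gamma-\varepsilon,$$

which contradicts Lemma 1(b). ∎

We can now prove Theorem 1(a) for Gaussian tasks. Write $Z_R=\sum_je^{a_{Rj}}$ and put

$$\psi=\log\Big(\frac1V\sum_RZ_R^\gamma\Big).$$

This function is convex, and $u_S^\gamma=Z_S^\gamma e^{-\psi}$.

Let $m=\lceil\gamma\rceil$. For $k=(R,j_1,\dots,j_m)$, define

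$$w_k=p_\gamma(R\mid x)\prod_{i=1}^m\frac{e^{a_{Rj_i}}}{Z_R}=e^{-\psi-\chi_k},\qquad \chi_k=(m-\gamma)\log Z_R-\sum_ia_{Rj_i}+\log V. \tag{17}$$

There are at most $VN^m$ such functions, they sum to 1, and every $\chi_k$ is convex. Thus $G_D=\sum_k\pi_k\rho_k$, where $\pi_k=\int w_k\,dG_D$ and $\rho_k=w_kG_D/\pi_k$. Let $\mu_k$ and $\Sigma_k$ be the mean and covariance of $\rho_k$.

Since $w_k\le1$, Jensen's inequality gives

$$e^{|\mu_k|^2}\le\int e^{\mu_k'x}d\rho_k\le e^{|\mu_k|^2/2}/\pi_k,$$

so $|\mu_k|^2\le2\log(1/\pi_k)$. Moreover, $\sum_k\pi_k(|\mu_k|^2+\operatorname{tr}\Sigma_k)=D$. The matrices $\mu_k\mu_k'+I-\Sigma_k$ are positive semidefinite by (14). Therefore

$$\sum_k\pi_k\frac1V\sum_S\Delta_{U_S}(\rho_k)=\sum_k\pi_k\operatorname{tr}\big[\Pi(\mu_k\mu_k'+I-\Sigma_k)\big]\le2\eta\sum_k\pi_k|\mu_k|^2\le4\eta\log(VN^m).$$

Apply Lemma 3 to every pair $(S,k)$ and average. The result is

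$$\frac1V\sum_SE_Q\,\varphi_A\big(r(U_Sx),u_S^\gamma\big)\ge\Gamma_\gamma-\varepsilon-4mA\,\eta\log(VN). \tag{18}$$

Since $\varphi\ge\varphi_A$, this proves (a) after renaming the constant. Appendix A transfers (18) to binary tasks. ∎

### 4.3. Convergence of the Trained Classifiers

We prove Theorem 2. Take as reference law the one in which $S$ is uniform and $O\sim Q$ is independent of $S$. The two laws in the theorem have densities $r_S(O)$ and $\bar r(O)$ with respect to it. The first density converges in distribution to a positive variable of mean 1. The second tends to 1 in $L^2$ by (12). Convergence in probability therefore means the same under all three laws.

By Lemma 1(a) and the scaling identity after (10), there are exponential sums $L\to L^\star$ with $\int L\,dG_d=1$ and $\ell(L)\to\Gamma_1$. Let them vary so slowly along the sequence that they have at most $N$ terms and $\eta\int L^2dG_d\to0$. The generative model $Z_S^\circ\propto L(U_Sx)$ then has MLE loss $\Gamma_1+o(1)$. By (12) and (13), its scaled posterior $u^\circ$ satisfies (11) and $\mathcal L(u^\circ)\le\Gamma_1+o(1)$.

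Let $Z$ be a trained model, with scaled posterior $u$. Comparison with $Z^\circ$ gives $\mathcal L(u)\le\Gamma_1+o(1)$. This is immediate for MMI, and it follows from (13) for MLE.

The average $(u+u^\circ)/2$ is the scaled posterior of the model

$$Z_S\sum_RZ_R^\circ+Z_S^\circ\sum_RZ_R,$$

whose size is at most $2VN^2$. By Theorem 1(a), its loss is at least $\Gamma_1-o(1)$. Hence, by (7),

$$E\log\frac{u_S+u_S^\circ}{2\sqrt{u_Su_S^\circ}}=\frac{\mathcal L(u)+\mathcal L(u^\circ)}2-\mathcal L\Big(\frac{u+u^\circ}2\Big)\le o(1).$$

The logarithm is nonnegative, and it is small only if $u_S/u_S^\circ$ is near 1. This ratio therefore tends to 1 in probability, which proves (11). ∎

## 5. The γ-MMI Criterion

Theorem 1 reduces the comparison of exponents to a comparison of the numbers $\Gamma_\gamma$. Besides general shapes, we consider the following shape with $d=2$ and two components:

$$r(y)\propto\big(e^{y_2/\gamma}+e^{(y_1+y_2)/\gamma}\big)^\gamma. \tag{19}$$

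**Theorem 3.**

(a) For every shape, every $\gamma>0$ and every positive integer $m$, we have $\Gamma_{\gamma/m}\le\Gamma_\gamma$.

(b) Suppose that $r\ne L^\star$ and that the prototypes of $L^\star$ do not lie in an affine hyperplane. There are $J$ and $\gamma_0,c>0$, depending only on $r$, with the following property. If $\gamma\le\gamma_0$ and $\eta\log(VN)\le c$, then some model of size $J$ has a γ-MMI loss smaller, by at least $c$, than the MMI loss of every model of size $N$.

(c) For the shape (19) and any $\delta>0$, we have $\Gamma_\delta=0$ if and only if $\gamma/\delta$ is an integer.

*Proof.* For (a), note that $L^m$ is an exponential sum whenever $L$ is.

For (b), the Hessian of $\log L^\star$ is the covariance of an exponentially tilted law on the prototypes. It is therefore positive definite everywhere. Choose a smooth, compactly supported $\zeta$ with $\int(r-L^\star)\zeta\,dG_d>0$. For small $t>0$, the function $f=\log L^\star+t\zeta$ is convex. It satisfies $\ell(e^f)<\Gamma_1$, because the derivative of $\ell(e^f)$ at $t=0$ is negative.

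The function $f$ is an increasing limit of maxima $f_J=\max(a_1,\dots,a_J)$ of affine functions. By (9) and dominated convergence, $\ell(e^{f_J})<\Gamma_1$ for some $J$. Moreover,

$$e^{f_J}\le\Big(\sum_{j\le J}e^{a_j/\gamma}\Big)^\gamma\le J^\gamma e^{f_J}.$$

So there is $\varepsilon>0$ such that the middle expression has loss below $\Gamma_1-4\varepsilon$ for all small γ. By (13), the corresponding model has loss at most $\Gamma_1-4\varepsilon+\eta\int r^2dG_d$. Compare this with Theorem 1(a) at exponent 1, and take $c$ small.

For (c), put $\alpha=\gamma/\delta$. If α is an integer, then $r^{1/\delta}$ is an exponential sum. Conversely, if $\Gamma_\delta=0$, then (10) shows that $(1+e^t)^\alpha$ extends to an entire function $g$. It satisfies $(1+e^z)g'(z)=\alpha e^zg(z)$. The residue of $g'/g$ at $i\pi$ is therefore α, and this residue must be an integer. ∎

The hypothesis on the prototypes holds whenever the covariance of $rG_d$ exceeds the identity. Indeed, prototypes lying in a hyperplane would give the fitted law an independent Gaussian factor of variance 1, and widening this factor would raise the likelihood.

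Parts (a) and (c) show that the exponents $1,10^{-1},10^{-2},\dots$ form a strict hierarchy. For large orthogonal vocabularies, each exponent can reproduce the models of the preceding one. It also fits, with two components, a task on which the preceding one needs $2^{\Omega(V)}$ components to reach a sufficiently small fixed loss.

## 6. Recognition Errors

A better log-loss need not give better decisions, so we examine two tests.

In the *two-word test*, rule (1) chooses between the true word and an independent uniform rival.

In the *sentence test*, a language of $\lceil e^{n\varrho}\rceil$ sentences is drawn at random, each made of $n$ independent uniform words. One sentence is written, with independent word images and known word boundaries. The recognizer chooses the sentence of the language with the largest product of word scores. The error is averaged over the language, and ties count as errors.

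**Theorem 4.** Let $0<\gamma<1$, and take a subcritical sequence with shape (19). Train models of size 2 by γ-MMI, and models of size $N$ by MMI or by MLE.

(a) In the two-word test, the error of the γ-MMI models has the same limit as the Bayes error. The errors of the MMI and MLE models have a common, strictly larger limit.

(b) For binary tasks, there is a rate $\varrho>0$ such that the following holds for every sufficiently late task in the sequence. As $n\to\infty$, the sentence error tends to 0 for the γ-MMI model and to 1 for the MMI model.

*Proof.* (a) Let $S$ be the true word and $R$ the rival. We have

$$E\|U_RU_S'\|_F^2=\operatorname{tr}\Pi^2\le d\eta\to0.$$

Thus $(U_Sx,U_Rx)$ converges in law to independent variables $(Y,\tilde Y)$ with laws $rG_d$ and $G_d$.

By (13), the γ-MMI models have loss tending to 0. Hence $u_S^\gamma-r(U_Sx)\to0$ in probability under the laws of Sec. 4.3. For the other models, Theorem 2 gives the same statement for $u_S^1$, with $L^\star$ in place of $r$.

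Write $r(y)=r_1(y_1)e^{y_2-1/2}$. Then $L^\star(y)=L_1(y_1)e^{y_2-1/2}$ for some $L_1$. Indeed, replacing $L^\star G_2$ by the product of its first marginal and the true second marginal cannot increase the divergence, and the minimizer is unique.

Ties therefore have probability zero in the limit. The limiting errors are $e(r)$ and $e(L^\star)$, where $e(v)=\Pr[v(\tilde Y)>v(Y)]$. The Bayes rule compares $r_S$ with $r_R$, so its error also tends to $e(r)$. Symmetrizing in the two points gives

$$e(L^\star)-e(r)=\frac12\iint_{\mathcal D}|r(y)-r(\tilde y)|\,dG_2(y)\,dG_2(\tilde y),$$

where $\mathcal D$ is the set of pairs that $r$ and $L^\star$ order strictly in opposite ways.

By Theorem 3(c), $L_1\ne r_1$. Both functions have mean 1, so $L_1(y_1)/L_1(\tilde y_1)\ne r_1(y_1)/r_1(\tilde y_1)$ for some $y_1,\tilde y_1$. Choose $e^{\tilde y_2-y_2}$ strictly between these two ratios. This shows that the open set $\mathcal D$ is nonempty, and so $e(L^\star)>e(r)$.

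(b) We use the random coding theorem for mismatched decoding over finite alphabets (Merhav et al., 1994; Scarlett et al., 2020, Chapter 2). For a fixed model, it says that the sentence error tends to 0 if $\varrho$ is below, and to 1 if $\varrho$ is above, the value

$$\sup_{t\ge0}E\log\big(Vp_t(S\mid O)\big)=E\log r_S(O)-\inf_{t\ge0}\mathcal L(u^t). \tag{20}$$

The first term on the right tends to $I=\int r\log r\,dG_2>0$. For the γ-MMI models, the infimum tends to 0.

For the MMI models, let $c$ be the lower limit of the infimum. Taking $t=0$ shows that $c\le I$. If $c=0$, then $\mathcal L(u^t)\to0$ along a subsequence, for suitable exponents $t>0$. As in (a), the two-word error would then tend to $e(r)$. An exponent does not change decisions, so this contradicts (a). Hence $c>0$, and we may take $\varrho=I-c/2$. ∎

## 7. Concluding Remarks and Future Work

On the tasks studied here, the equivalence between generative and log-linear models extends from the models to the result of training. Along subcritical sequences, MMI recovers the MLE classifier. A small exponent escapes this limit under the conditions of Theorem 3(b), because it replaces sums of exponentials by nearly arbitrary log-convex scores. The gain exists in exact arithmetic, with unlimited data and without local optima. In the example of Sec. 6, it cannot be recovered by tuning an exponent after MMI training.

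The tasks are idealized, and we do not claim that this mechanism accounts for the error rates measured on real handwriting. The background is white, the information per image stays bounded as the vocabulary grows, and the constants are not explicit. For binary images, the required resolution depends on the model size.

Three questions remain open. The first is whether a number of pixels polynomial in $V$ is enough in the binary case. The second is whether, on long images, the bound can be stated with the number of states in place of the number of paths. The third is whether MMI and MLE still agree when the information per image grows like $\log V$.

## Appendix A. Gaussian to binary images

The following lemma is a form of the critical index argument of Servedio (2007), which was extended to several halfspaces by Gopalan et al. (2010).

**Lemma 4.** For each integer $k$ and each $\varepsilon>0$, there is $h$ with the following property. Given $k$ affine functions of any number of independent uniform signs, there is a set $H$ of at most $h$ coordinates such that the following holds. Replacing the signs outside $H$ by independent standard Gaussians changes the joint law of the $k$ indicators of positivity by at most $\varepsilon$ in total variation.

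*Proof.* First choose $\tau\in(0,1)$ so small that the replacement changes this law by at most $\varepsilon/2$ for any $k$ or fewer functions whose linear parts have norm 1 and all coefficients at most τ in absolute value. Such a τ exists. Otherwise, take counterexamples with $\tau\to0$ and convergent covariance matrices. By the central limit theorem, both versions of their linear parts converge to the same Gaussian law. Its marginals are continuous, so the distribution functions converge uniformly, a contradiction.

For a given $H$, let σ be the norm of the coefficients of a function outside $H$. Call the function *regular* if all these coefficients are at most $\tau\sigma$ in absolute value. Choose $q$ with $(1-\tau^2)^{q/2}\le\tau/3$, and let $t$ be a large integer.

Start with $H$ empty. While some irregular function has been selected fewer than $2tq+1$ times, select it and add to $H$ its largest coordinate outside $H$. The process ends with $|H|\le h=k(2tq+1)$.

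Consider a function that is irregular at the end. Each of its selections took a coefficient larger than $\tau\sigma$, and multiplied its σ by at most $\sqrt{1-\tau^2}$. Keeping every $q$-th selected coefficient gives $v_0,\dots,v_{2t}$ with $|v_{i+1}|\le|v_i|/3$, and the final σ is at most $3^{-t}|v_t|$.

Distinct signed sums of $v_1,\dots,v_t$ are at least $|v_t|$ apart. So the part of the function supported on $H$, including its constant term, is smaller than $|v_t|/2$ in absolute value with probability at most $2^{-t}$. By Chebyshev's inequality, the remaining part reaches $|v_t|/2$ with probability at most $4\cdot9^{-t}$, for signs and for Gaussians alike. Except with these probabilities, the indicator is determined by the signs in $H$.

Now condition on the signs in $H$. Regular functions with $\sigma=0$ are unchanged by the replacement, and those with $\sigma>0$ are covered by the choice of τ. Taking $t$ large completes the proof. ∎

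We now transfer (18). Fix $V$, $D$, the matrices $U_S$, $N$ and γ. By splitting terms, assume that each word has exactly $N$ terms. List all the terms of the model as $e^{a_1},\dots,e^{a_{VN}}$, and put

$$\omega_k=\Big(\sum_{l}e^{a_l-a_k}\Big)^{-1}.$$

The vector $u^\gamma$ is a continuous function of ω on the simplex. Hence

$$\Phi(x,\omega)=\frac1V\sum_S\varphi_A\big(r(U_Sx),u_S^\gamma\big)$$

is bounded, and it is uniformly continuous for $x$ in any ball.

Compare every $x_i$ and every difference $a_l-a_k$ with a fixed finite grid of thresholds. If the grid is wide and fine enough, these comparisons determine Φ to any prescribed accuracy, unless $x$ lies outside a large ball. That event has small probability both before and after the replacement, since $E|x|^2=D$. The number of comparisons depends neither on $b$ nor on the model parameters. By Lemma 4, the mean of Φ therefore changes arbitrarily little when the signs $2o_j-1$ outside a set $H$ of at most $h$ pixels are replaced by Gaussians. Here $h$ is independent of $b$ and of the parameters.

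Let $\tilde x_i$ be the sum of the Gaussian coordinates of zone $i$, normalized to variance 1. Then $E|x-\tilde x|^2\le2h/b$. Replacing $x$ by $\tilde x$ in Φ changes its mean by $o(1)$ as $b\to\infty$, uniformly over models.

Conditionally on the signs in $H$, we now have a model of size $N$ on a Gaussian space. Its word features $U_S\tilde x$ are given by matrices with orthonormal rows and with the same overlap η. Inequality (18) applies, since its constants do not depend on the dimension.

Finally, $z_S\to1$, so replacing $r(U_Sx)$ by $r_S$ in Φ also costs $o(1)$ uniformly. For large $b$, the loss of every binary model of size $N$ is thus at least the right-hand side of (18) minus ε. This completes the proof of Theorem 1(a). ∎
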